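\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\CR}{Cram\'er--Rao}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Number of pooled tests needed for efficient estimation\\ of relative risk, odds ratio and counts of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to leading order, how many pooled tests are needed to retain nearly all the information in a sample with a rare attribute. Tests are error-free, and there is no limit on pool size or retesting. For a population with prevalence $p$, every adaptive design that spends on average $t$ tests per positive individual loses at least a fraction $2^{-t}/(4(1+t)^2)-p$ of the Fisher information in its sample. Unbiased estimators of the relative risk, the odds ratio and their logarithms are given that guarantee a target accuracy and reach efficiency $1-\delta$ with respect to the \CR{} bound, provided that the prevalences and the target error are small compared with $\delta$. They use $\log_2(1/\delta)+O(1)$ tests per positive, plus a start-up cost logarithmic in the prevalence. For a fixed relative risk, this rate is optimal up to $O(\log\log(1/\delta))$ tests per positive. The same method shows that counting exactly up to $d$ positives among $n\ge d^2$ individuals, with a fixed error probability, takes $(1+o(1))\,d\log_2 d$ tests in the worst case.
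\end{abstract}

\section{Introduction}
\label{sec:intro}

Let an attribute have probabilities $p_1$ and $p_2$ in two populations, and call an individual \emph{positive} if it has the attribute. The populations are usually compared by means of the \emph{relative risk} (RR) $\theta=p_1/p_2$, the \emph{odds ratio} (OR) $p_1(1-p_2)/(p_2(1-p_1))$, or their logarithms (LRR and LOR) \cite{Agresti02}. An estimator is said to \emph{guarantee accuracy} $A$ if, for all $p_1,p_2\in(0,1)$, its relative mean-square error (for RR and OR) or its mean-square error (for LRR and LOR) is at most $A$.

Unbiased sequential estimators with this property have been constructed by Mendo \cite{Mendo26a,Mendo26b}. Those in \cite{Mendo26b} take individuals in pairs, one from each population, and for rare attributes and small $A$ they come close to the \CR{} bound. Their sample size therefore cannot be reduced appreciably. It is, however, of order $1/(A\min\{p_1,p_2\})$, and every individual is examined separately. When the examination is a laboratory assay, the standard remedy is a \emph{pooled test}, which reveals whether a chosen set of individuals contains at least one positive.

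Estimation from pooled tests goes back at least to \citet{Thompson62}. Pooling loses information, because a positive result does not tell how many positives the pool contains, and part of the loss can be recovered by retesting. \citet{Sobel75} studied retesting with costs for both tests and individuals. Other schemes are analysed in \cite{Chen90,Brookmeyer99}, and recently for treatment effects in \cite{Maung26}. Unbiased sequential estimation from pooled tests is treated in \cite{Haber18}. These works consider particular families of designs. The question addressed here is how many tests are needed, \emph{over all designs}, to keep the efficiency with respect to the number of individuals above $1-\delta$.

The usual entropy bound of group testing \cite{Aldridge19b} does not answer this question. Identifying the positives takes about $\log_2(1/p)$ tests for each of them when the prevalence is $p$. An estimator only needs their \emph{number}, whose entropy is merely logarithmic in the sample size. It is thus conceivable that overlapping pools could make $\delta$ arbitrarily small with a bounded number of tests per positive. The same difficulty arises when the positives in a finite set are to be counted exactly. With at most $d$ positives, $O(d\log d)$ tests suffice \cite{Cheng11,Bshouty20}. The lower-bound argument of \citet{Bshouty17} gives about $d\log_2(1/(d\beta))$ tests for error probability $\beta$, which is void when $\beta$ is fixed, and a lower bound even of order $d$ is listed there as an open problem.

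The main result of this paper, Theorem~\ref{th:main}, is that positives cannot be counted accurately without being located. Every design that uses on average $t$ tests per positive loses at least a fraction
\[
\frac{2^{-t}}{4(1+t)^2}-\rho
\]
of the information in its sample, where $\rho$ is the largest prevalence. The design may be adaptive, randomized and sequential, and its pools may overlap in any way. A matching rate is attained by pooled versions of the estimators in \cite{Mendo26b}, which remain unbiased and keep their accuracy guarantee. As a consequence, for fixed $\theta$ and with $5A+2\rho\le\delta/2$, the smallest average number of tests with which an unbiased estimator that samples in pairs can guarantee accuracy $A$ and have efficiency $1-\delta$ is
\[
\frac{(1+\theta)^2}{\theta A}\left(\log_2\frac1\delta+O\Bigl(\log\log\frac1\delta\Bigr)\right),
\]
up to a start-up cost of at most $\log_2(2/\rho)$ tests (Theorem~\ref{th:opt}). The method also gives the leading term of the number of tests needed to count up to $d$ positives with a fixed error probability, either exactly or with an additive error $o(\sqrt d)$, when they are a vanishing fraction of the individuals (Theorem~\ref{th:count}).

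The estimators rely on classical search procedures \cite{Sobel59,Hwang72,Bentley76}, and the novelty lies in the lower bounds. Their proof uses several ideas known in other contexts: individuals whose status is masked by other positives \cite{Aldridge19a,CojaOghlan19}, exposure in random order \cite{Radhakrishnan97}, disclosure of a small random subset of the variables \cite{Montanari08}, and the number of bits needed to cover a point pattern by a small set \cite{Lapidoth15}. The main limitation of the results is the test model. Tests are assumed to be error-free, pools may be arbitrarily large, and an individual may be tested any number of times. The lower bounds remain valid if pool sizes or retesting are restricted, but they need not be tight in that case.

The following notation is used. Individuals are independent, $q_i=1-p_i$, and for two populations $\rho=\max\{p_1,p_2\}$. The estimated parameter is $\zeta$, the number of tests is $T$ and the number of pairs is $U$. The symbol $\log$ denotes the natural logarithm, and $H_k=1+1/2+\cdots+1/k$. Geometric variables start at $1$. An empty pool counts as a negative test.

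Section~\ref{sec:proc} defines the estimators, and Section~\ref{sec:cost} bounds the numbers of pairs and tests that they use. Section~\ref{sec:eff} relates efficiency to the number of tests, first for these estimators and then for arbitrary designs. Section~\ref{sec:count} deals with counting, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Estimation procedure}
\label{sec:proc}

As in \cite{Mendo26b}, the observations are transformed into independent Bernoulli variables whose odds equal the RR or the OR. Individuals are first arranged into a sequence of \emph{units}. For RR and LRR, each unit is one new individual, whose population is chosen by a fair coin. For OR and LOR, each unit is one new pair. A unit is positive if it contains a positive individual, which happens with probability
\begin{equation}
\label{eq:pi}
\pi=\begin{cases}(p_1+p_2)/2&\text{for RR and LRR},\\ p_1+p_2-p_1p_2&\text{for OR and LOR}.\end{cases}
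\end{equation}
The \emph{type} of a positive unit is $1$ if only population $1$ contributes a positive to it, $0$ if only population $2$ does, and $*$ if both do. Given that the type is not $*$, it equals $1$ with probability
\begin{equation}
\label{eq:p}
p=\begin{cases}p_1/(p_1+p_2)&\text{for RR and LRR},\\ p_1q_2/(p_1q_2+p_2q_1)&\text{for OR and LOR}.\end{cases}
\end{equation}
Thus $p/(1-p)$ is the RR or the OR, respectively.

The next algorithm finds the type of the first positive unit exactly, but its position $N$ only to $b$ significant binary digits. To \emph{halve} a block of consecutive units that contains unit $N$ means to test the first half, keeping that half if the result is positive and the other half otherwise.

\begin{algorithm}[Type of the first positive unit]
\label{al:inner}
\ \\
\textbf{Inputs}: Integers $b\ge0$ and $J_0\ge0$. The unused units, renumbered $1,2,\ldots$
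\begin{enumerate}
\item Find the smallest integer $J\ge0$ such that $N\le2^J$. For this, test the pool of units $1,\ldots,2^j$ with $j=J_0$. Continue with consecutive values of $j$, increasing if that result is negative and decreasing if it is positive, until $J$ is determined.
\item Take the block $\{2^{J-1}+1,\ldots,2^J\}$, or $\{1\}$ if $J=0$. Halve it $b$ times, or until one unit remains. Let $L$ be the largest index in the resulting block.
\item Test the individuals of population $1$ in the block, and separately those of population $2$. If only the first result is positive set $Y=1$, and if only the second is positive set $Y=0$. If both are positive, set $Y=*$ when the block has one unit; otherwise halve the block and repeat this step.
\item Mark units $1,\ldots,L$ as used.
\end{enumerate}
\textbf{Outputs}: $Y$ and $J$.
\end{algorithm}

Units beyond $L$ may have been included in pools. Those pools also contained unit $N$, so their results say nothing about these units, which can be reused.

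\begin{proposition}
\label{pr:inner}
In Algorithm~\ref{al:inner}, $N$ is geometric with parameter $\pi$, the output $Y$ is the type of unit $N$ and is independent of $N$, and
\[
N\le L\le(1+2^{-b})N.
\]
Step 1 uses at most $|J-J_0|+2$ tests, and steps 2 and 3 together use at most $b+2+9\cdot2^{-b}$ tests on average. In successive runs, the vectors formed by $N$, $J$, $L$, $Y$ and the number of tests in steps 2 and 3 are independent and identically distributed, however $J_0$ is chosen from the previous runs.
\end{proposition}

The outputs are passed to the odds or log odds estimator of \cite{Mendo25}. Let $(\alpha,\mu)=(1,1)$ for RR and OR, and $(\alpha,\mu)=(0,5/4)$ for LRR and LOR.

\begin{algorithm}[Estimation of RR, LRR, OR or LOR from pooled tests]
\label{al:outer}
\ \\
\textbf{Inputs}: Target accuracy $A>0$ and an integer $b\ge0$.
\begin{enumerate}
\item Set $r=\lceil1/A+\mu\rceil$.
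\item Generate values $Y$ as needed by running Algorithm~\ref{al:inner}, with $J_0=0$ in the first run and $J_0$ equal to the previous $J$ afterwards. Ignore the values $*$.
\item Let $V'$ be the number of values needed to obtain $r+\alpha$ ones, and $V''$ the number of further values needed to obtain $r-\alpha$ zeros.
\item Set $\hat\zeta=rV''/((r-1)(V'-1))$ for RR or OR, and $\hat\zeta=H_{V''-1}-H_{V'-1}$ for LRR or LOR.
\end{enumerate}
\textbf{Output}: $\hat\zeta$.
\end{algorithm}

It is proved in \cite[theorems 1 and 3]{Mendo25} that, for $r\ge2$ and independent Bernoulli values with any parameter $p\in(0,1)$, the first expression in step 4 is unbiased for $p/(1-p)$ with relative variance less than $1/(r-1)$, and the second is unbiased for $\log(p/(1-p))$ with variance less than $1/(r-5/4)$. Pooling leaves these properties intact.

\begin{theorem}
\label{th:mse}
For all $b\ge0$ and $p_1,p_2\in(0,1)$, the output of Algorithm~\ref{al:outer} is unbiased. Its relative variance (for RR and OR) or its variance (for LRR and LOR) is less than $1/(r-\mu)\le A$.
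\end{theorem}

\section{Average numbers of pairs and tests}
\label{sec:cost}

A pair is drawn whenever a pool requires an individual that is not yet available, and a spare member of a pair is kept for later units. Define
\begin{equation}
\label{eq:W}
W=\begin{cases}\dfrac{r+\alpha}{p_1}+\dfrac{r-\alpha}{p_2}&\text{for RR and LRR},\\[3mm]
\dfrac{r+\alpha}{p_1q_2}+\dfrac{r-\alpha}{p_2q_1}&\text{for OR and LOR}.\end{cases}
\end{equation}
This is the average number of individuals that the unpooled estimators of \cite{Mendo26b} examine in each population.

\begin{proposition}
\label{pr:cost}
Let $W'=(1+2^{-b}+2/r)W$. For all $p_1,p_2\in(0,1)$, Algorithm~\ref{al:outer} satisfies
\begin{align}
W\le\E[U]&\le W'+\sqrt{W'/2},\label{eq:EU}\\
\E[T]&\le(p_1+p_2)W\,(b+7+9\cdot2^{-b})+\log_2(2/\rho).\label{eq:ET}
\end{align}
\end{proposition}

The sample contains on average $(p_1+p_2)\E[U]\ge(p_1+p_2)W$ positives. Hence, apart from the last term in Eq.~\eqref{eq:ET}, the cost is $b+O(1)$ tests per positive. That term accounts for the first run, which has to find the order of magnitude of $\pi$.

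\section{Estimation efficiency}
\label{sec:eff}

Following \cite{Mendo26a,Mendo26b}, the efficiency of an unbiased estimator that samples in pairs is
\begin{equation}
\label{eq:eta}
\eta=\frac{B}{\E[U]\Var[\hat\zeta]},\qquad
B=\sum_{i=1}^2\left(\frac{\partial\zeta}{\partial p_i}\right)^2p_iq_i.
\end{equation}
The reference is thus the \CR{} bound for the same average number of pairs when \emph{every individual is examined separately}.

\subsection{For the proposed estimators}

\begin{theorem}
\label{th:eff}
For the four parameters and all $p_1,p_2\in(0,1)$, the efficiency of Algorithm~\ref{al:outer} satisfies
\begin{equation}
\label{eq:eff}
\eta>\frac{r-\mu}{r+\alpha}\cdot\frac{1-\rho}{(1+2^{-b}+2/r)\bigl(1+\sqrt{\rho/(3r)}\bigr)}\ge1-2^{-b}-5A-2\rho.
\end{equation}
\end{theorem}

As an example, consider RR with $A=0.01$ and $b=5$. For $p_1=p_2=10^{-3}$, the unpooled estimator makes $404\,000$ examinations on average. Algorithm~\ref{al:outer} makes fewer than $5000$ tests on average, and its efficiency exceeds $0.93$. For $p_1=p_2=10^{-6}$ the first figure is a thousand times larger, while the other two bounds still hold.

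\subsection{For arbitrary designs}
\label{sec:arb}

Consider a countable set of individuals $z$ with independent Bernoulli indicators $X_z$, whose parameters satisfy $0<p_z\le\rho<1$. A \emph{design} is a sequential procedure that, at each step, enrols an individual, tests a finite pool of enrolled individuals, or stops. Each decision is a function of the previous results and of an auxiliary random variable $\Omega$, independent of the $X_z$. The design must stop with probability $1$.

Let $\cS$ be the set of enrolled individuals, and let $\cD$ denote the data, that is, $\Omega$ and the test results. Whether $z$ is ever enrolled does not depend on $X_z$. The average number of positives in the sample and the number of tests per positive are therefore
\begin{equation}
\label{eq:K}
K=\E\Bigl[\sum_{z\in\cS}X_z\Bigr]=\E\Bigl[\sum_{z\in\cS}p_z\Bigr],\qquad t=\frac{\E[T]}{K}.
\end{equation}

\begin{theorem}
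\label{th:main}
For every design with $0<K<\infty$ and $\E[T]<\infty$, and for all constants $a_z$ with $|a_z|\ge1$,
\begin{equation}
\label{eq:main}
\E\Bigl[\Var\Bigl[\sum_{z\in\cS}a_zX_z\Bigm|\cD\Bigr]\Bigr]\ge K\left(\frac{2^{-t}}{4(1+t)^2}-\rho\right).
\end{equation}
\end{theorem}

The left-hand side is the Fisher information lost by pooling \cite{Louis82} for a parameter that shifts the log odds of each individual $z$ at rate $a_z$. If $|a_z|=1$ for all $z$, the information in the complete sample is at most $K$, and so the expression in parentheses is a lower bound on the fraction lost. The term $\rho$ cannot be omitted, because testing each individual loses nothing.

The proof has three steps. First, the data are enlarged by naming one positive in each positive pool, the first in a random order. Every enrolled individual is then either known or completely unconstrained, and the unconstrained ones account for a loss of information. Second, an individual that no negative test has cleared is unconstrained with a probability that is typically at least of order $(1+t)^{-2}$. A small loss thus forces the uncleared set to be small. Third, this small set contains all the positives, so the test results must be long enough to describe where they are.

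The exponential decay in Eq.~\eqref{eq:main} cannot be approached without retesting.

\begin{proposition}
\label{pr:once}
Under the hypotheses of Theorem~\ref{th:main}, if no individual is included in more than one test, the left-hand side of Eq.~\eqref{eq:main} is at least $K\bigl(1/(2(1+t))-\rho\bigr)$.
\end{proposition}

A design \emph{samples in pairs} if it always enrols the next individuals of both populations together. In that case $K=(p_1+p_2)\E[U]$. Pools may mix the two populations.

\begin{theorem}
\label{th:conv}
Let $\hat\zeta$ be an estimator of RR, LRR, OR or LOR computed from a design that samples in pairs. Assume that, in a neighbourhood of $(p_1,p_2)$, the design stops with probability $1$ and $\hat\zeta$ is unbiased with bounded variance. If $\E[U]$ and $\E[T]$ are finite at $(p_1,p_2)$, then at that point $\eta\le1$ and
\begin{equation}
\label{eq:conv}
1-\eta\ge\min\{\theta,1/\theta\}\left(\frac{2^{-t}}{4(1+t)^2}-\rho\right).
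\end{equation}
\end{theorem}

\subsection{Minimum number of tests}

Fix $(p_1,p_2)$, $A$ and $\delta$. Consider all estimators that sample in pairs, are unbiased and guarantee accuracy $A$ for all values of the two probabilities, and have $\eta\ge1-\delta$ at $(p_1,p_2)$. Let $T^*$ be the infimum of $\E[T]$ at $(p_1,p_2)$ over this class.

\begin{theorem}
\label{th:opt}
Let $0<\delta\le1/4$, $5A+2\rho\le\delta/2$ and $\Gamma=(1+\theta)^2/(\theta A)$. For each of the four parameters,
\begin{align}
T^*&\ge\Gamma\left(\log_2\frac1\delta-2\log_2\log_2\frac1\delta-|\log_2\theta|-6\right),\label{eq:optlow}\\
T^*&\le\Gamma\left(\log_2\frac1\delta+12\right)+\log_2\frac2\rho.\label{eq:optup}
\end{align}
Algorithm~\ref{al:outer} with $b=\lceil\log_2(1/\delta)\rceil+1$ belongs to the class and satisfies the upper bound.
\end{theorem}

In particular, under these conditions $T^*\sim\Gamma\log_2(1/\delta)$ as $\delta\to0$, provided that $\theta$ is fixed and $A\log(1/\rho)=o(\log(1/\delta))$. Halving the loss of efficiency thus costs, asymptotically, one more test per positive. The lower bound applies even to designs tailored to the true $(p_1,p_2)$, whereas Algorithm~\ref{al:outer} uses no knowledge of these values.

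\section{Counting the positives in a finite set}
\label{sec:count}

Consider $n$ individuals, of which an arbitrary fixed subset of size at most $d$ is positive. A randomized design must output an integer that differs from the number of positives by at most $\sigma\ge1/2$, with probability at least $1-\beta$ for every such subset. The choice $\sigma=1/2$ corresponds to exact counting. Let $Q$ be the smallest achievable worst-case number of tests. Let $\bar Q$ be the infimum, over designs, of the average number of tests for the worst subset.

\begin{theorem}
\label{th:count}
Let $\beta\in(0,1)$ be fixed, and let $n$, $d$ and $\sigma\ge1/2$ vary so that
\[
\nu=\min\{n/d,\ d/\sigma^2\}\to\infty.
\]
Then
\begin{equation}
\label{eq:count}
Q=(1+o(1))\,d\log_2\nu,\qquad\bar Q=(1-\beta+o(1))\,d\log_2\nu.
\end{equation}
\end{theorem}

For exact counting with $n\ge d^2$ this gives $Q\sim d\log_2d$. The order $d\log d$ in \cite{Cheng11} is therefore optimal for fixed $\beta$, and the lower bound of order $d$ asked for in \cite{Bshouty17} holds with an extra logarithmic factor. If instead $n\le d^2$ and $n/d\to\infty$, then $Q\sim d\log_2(n/d)$, and counting the positives costs asymptotically as much as identifying them. The theorem also complements the known algorithms for a relative error $\epsilon$, which use $O(\epsilon^{-2}+\log\log d)$ tests on average for fixed $\beta$ \cite{Falahatgar16,Bshouty17}. For $\sigma=\epsilon d$ with $1/d\le\epsilon=o(d^{-1/2})$ and $n\ge\epsilon^{-2}$, it gives $Q\sim d\log_2(1/(\epsilon^2d))$.

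\section{Conclusions}
\label{sec:concl}

With error-free pooled tests and a rare attribute, the number of tests per positive needed to retain a fraction $1-\delta$ of the information in a sample is $\log_2(1/\delta)$ to leading order, as long as the prevalence is small compared with $\delta$. The lower bound covers all adaptive designs. For RR, OR and their logarithms, with fixed $\theta$, small $A$ and apart from a start-up cost, it is matched by unbiased estimators with guaranteed accuracy. The same argument determines the leading term of the cost of counting positives with a fixed error probability.

It remains open whether the factor $(1+t)^2$ in Theorem~\ref{th:main} can be replaced by a constant, which would remove the double logarithm from Theorem~\ref{th:opt}. The optimal trade-off for imperfect tests, for bounded pool sizes, or for $\theta$ varying with $\delta$ has not been determined either.

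\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pr:inner}}

The units are independent and identically distributed. Hence $N$ is geometric, and it is independent of the type of unit $N$. No unit before $N$ is positive, so halving always keeps the half that contains $N$. If only one population has positives in the block, that population gives the type of unit $N$. If both have positives in a block with one unit, the type is $*$. This shows that $Y$ is correct.

Let $s$ be the size of the block at the end of step 2. If $s=1$, then $L=N$. Otherwise $s=2^{J-1-b}<2^{-b}N$, and $0\le L-N<s$.

Step 1 uses $J-J_0+1$ tests if $J>J_0$, and at most $J_0-J+2$ otherwise. Step 2 uses at most $b$ tests. Step 3 uses two tests, plus three for each repetition. There are no repetitions if $s=1$, so assume $s>1$ and condition on $N$ and $Y$.

If $Y\ne*$, a repetition at a block of size $s'$ requires another positive unit in that block, which has probability at most $s'\pi$. Summing over $s'=s,s/2,\ldots,2$ gives at most $2s\pi\le2^{1-b}N\pi$ repetitions on average. If $Y=*$, there are $\log_2s\le2^{-b}N$ repetitions. This case only arises for OR and LOR, where it has probability $p_1p_2/\pi\le\pi$. Since $\E[N]=1/\pi$, the average number of repetitions is at most $3\cdot2^{-b}$.

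Finally, $J$ and $L$ are functions of $N$ that do not involve $J_0$, and $L\ge N$. Thus $L$ is a stopping time for the sequence of units. All test results in the run are determined by $J_0$ and units $1,\ldots,L$, and those in steps 2 and 3 do not depend on $J_0$. The last claim follows from the strong Markov property. \qed

\subsection{Proof of Theorem~\ref{th:mse}}

By Proposition~\ref{pr:inner}, the outputs other than $*$ are independent Bernoulli variables with the parameter in Eq.~\eqref{eq:p}. Since $r\ge2$, the results from \cite{Mendo25} stated before the theorem apply. \qed

\subsection{Proof of Proposition~\ref{pr:cost}}

Let $M$ be the number of runs of Algorithm~\ref{al:inner}, and index the variables of each run by $m$. The variable $M$ is a stopping time for the runs. It is also a function of the types alone, and is therefore independent of $(N_m)$. Wald's identity gives $\E[V'+V'']=\E[M]\Pr[Y\ne*]$, and
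\[
\E[V'+V'']=\frac{r+\alpha}p+\frac{r-\alpha}{1-p}\ge\bigl(\sqrt{r+\alpha}+\sqrt{r-\alpha}\bigr)^2\ge4r-2\ge3r.
\]
Using Eqs.~\eqref{eq:pi}, \eqref{eq:p} and \eqref{eq:W}, it follows that $\E[M]=2\pi W$ for RR and LRR, and $\E[M]=\pi W$ for OR and LOR. In all cases
\begin{equation}
\label{eq:EM}
3r\le\E[M]\le(p_1+p_2)W.
\end{equation}

\emph{Number of tests.} The variable $N_m$ can be represented as $\lceil\chi_m/\lambda\rceil$, where $\lambda=-\log(1-\pi)$ and the $\chi_m$ are independent standard exponential variables. Then $J_m=\max\{0,\lceil\log_2(\chi_m/\lambda)\rceil\}$. The variable $\log(\chi_m/\chi_{m-1})$ is standard logistic, with mean absolute value $2\log2$. Hence, for $m\ge2$,
\[
\E|J_m-J_{m-1}|\le1+\E|\log_2(\chi_m/\chi_{m-1})|=3.
\]
By Jensen's inequality, $\E[J_1]\le1+\log_2(1/\pi)$. Step 1 thus uses at most $5\E[M]+\log_2(1/\pi)$ tests on average over all runs. Steps 2 and 3 use at most $(b+2+9\cdot2^{-b})\E[M]$, by Wald's identity. Equation~\eqref{eq:ET} follows from Eq.~\eqref{eq:EM} and $\pi\ge\rho/2$.

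\emph{Number of units.} The units that are included in some pool form an initial segment of the sequence. Let $G$ be its length, and let $C_m=L_1+\cdots+L_m$. Then $G\ge C_M\ge N_1+\cdots+N_M$, and so $\E[G]\ge\E[M]/\pi$. Run $m$ reaches at most unit $C_{m-1}+\max\{2^{J_m},2^{J_{m-1}}\}$, and $2^{J_m}\le2N_m$. Hence $G\le\max_{m\le M}(C_m+2N_m)$, which implies
\[
G-C_M\le\sum_{m=1}^M\bigl(2N_m-N_{m+1}-\cdots-N_M\bigr)^+.
\]
Let $N$ be an independent copy of $N_1$. Each positive integer is a partial sum of $(N_m)$ with probability $\pi$. Conditioning on $M$ therefore gives
\[
\E[G-C_M]\le\sum_{i\ge0}\E\bigl[(2N-N_1-\cdots-N_i)^+\bigr]
=\E\Bigl[2N+\pi\sum_{k\ge1}(2N-k)^+\Bigr]\le\E[2N+2\pi N^2]\le\frac6\pi.
\]
Also $\E[C_M]\le(1+2^{-b})\E[M]/\pi$, and $6\le2\E[M]/r$ by Eq.~\eqref{eq:EM}. Consequently
\begin{equation}
\label{eq:EG}
\E[M]/\pi\le\E[G]\le(1+2^{-b}+2/r)\E[M]/\pi.
\end{equation}

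\emph{Number of pairs.} For OR and LOR, $U=G$, and Eq.~\eqref{eq:EG} reads $W\le\E[U]\le W'$. For RR and LRR it reads $2W\le\E[G]\le2W'$. In this case let $U_i$ be the number of individuals of population $i$ in the first $G$ units, so that $U=(G+|U_1-U_2|)/2$. The event $\{G\le k\}$ is determined by the first $k$ units. Wald's second identity, applied to the fair coins, thus gives $\E[(U_1-U_2)^2]=\E[G]$. Therefore $W\le\E[U]\le W'+\sqrt{2W'}/2$. \qed

\subsection{Proof of Theorem~\ref{th:eff}}

Let $\tilde B=B/\zeta^2$ for RR and OR, and $\tilde B=B$ for LRR and LOR. Then
\begin{equation}
\label{eq:Bt}
\tilde B=\frac{q_1}{p_1}+\frac{q_2}{p_2}\ \text{ for RR and LRR},\qquad
\tilde B=\frac1{p_1q_1}+\frac1{p_2q_2}\ \text{ for OR and LOR}.
\end{equation}
Comparison with Eq.~\eqref{eq:W} shows that $\tilde B/W\ge(1-\rho)/(r+\alpha)$ in both cases. By Eq.~\eqref{eq:EM}, $2W'\ge3r/\rho$, so Eq.~\eqref{eq:EU} gives $\E[U]\le W'(1+\sqrt{\rho/(3r)})$. Theorem~\ref{th:mse} gives $\eta>\tilde B(r-\mu)/\E[U]$. The first inequality in Eq.~\eqref{eq:eff} follows.

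The middle expression in Eq.~\eqref{eq:eff} is a product of four numbers in $(0,1]$. Since $1/r<A$ and $\mu+\alpha\le2$, their distances from $1$ are at most $2A$, $\rho$, $2^{-b}+2A$ and $(\rho+A)/3$. The distance of the product from $1$ is at most the sum of these values, which gives the second inequality. \qed

\subsection{Two lemmas on arbitrary designs}
\label{sec:lemmas}

Give each individual a \emph{label} $\xi_z$. The labels are independent and uniform on $(0,1)$, and independent of $\Omega$ and of $X=(X_z)$. The design does not use them. The \emph{witness} of a positive pool is its positive member with the smallest label. An individual is \emph{cleared} if it belongs to some negative pool. An enrolled individual is \emph{free} if it is not cleared and, for every positive pool that contains it, its label exceeds that of the witness. Let $\cF$ be the set of free individuals, and let $\cH$ consist of $\cD$, the labels and the witnesses of all positive pools.

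\begin{lemma}
\label{le:free}
The set $\cF$ and the values $X_z$, $z\in\cS\setminus\cF$, are functions of $\cH$. Given $\cH$, the variables $X_z$, $z\in\cF$, are independent Bernoulli variables with parameters $p_z$. Consequently, the left-hand side of Eq.~\eqref{eq:main} is at least
\begin{equation}
\label{eq:Lambda}
\Lambda=\E\Bigl[\sum_{z\in\cF}p_z(1-p_z)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Fix $\Omega$ and the labels. A string of results at which the design stops determines $\cS$ and all the pools. This string occurs, with a prescribed witness for each positive pool, if and only if three conditions hold:
\begin{itemize}
\item the cleared individuals are negative;
\item the prescribed witnesses are positive;
\item in each positive pool, all members whose label is smaller than that of the witness are negative.
\end{itemize}
These conditions fix $X_z$ for every $z\in\cS\setminus\cF$, and they involve no other variable. The first two claims follow from the independence of the $X_z$. The last one holds because $\cH$ contains $\cD$, and further conditioning cannot increase the average conditional variance.
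\end{proof}

Now fix $\varepsilon\in[0,1)$, and let $\cR=\{z:\xi_z\le\varepsilon\}$ and $\cS'=\cS\setminus\cR$. A positive pool is \emph{open} if it has no positive member in $\cR$. Let $\Delta_z$ be the number of tests whose pool is open and contains $z$. Define
\[
\varphi_z=\begin{cases}1/(1+\Delta_z)&\text{if $z\in\cS'$ and $z$ is not cleared},\\0&\text{otherwise}.\end{cases}
\]
The quantities $\cS'$, $\Delta_z$ and $\varphi_z$ are functions of $\cD$, $\cR$ and the values $X_\cR=(X_z)_{z\in\cR}$.

Suppose that $\varphi_z>0$ and $X_z=0$. From each open pool that contains $z$, select one positive member by a rule that depends only on $(\Omega,X,\cR)$. Call the selected individuals the \emph{guards} of $z$. There are at most $\Delta_z$ of them, and they are outside $\cR$ and different from $z$. A positive pool that is not open has a witness with label at most $\varepsilon<\xi_z$. Therefore
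\begin{equation}
\label{eq:guards}
\text{$z$ is free whenever its label exceeds the labels of all its guards.}
\end{equation}
Given $(\Omega,X,\cR)$, the labels outside $\cR$ are independent and uniform on $(\varepsilon,1)$.

\begin{lemma}
\label{le:open}
The following inequalities hold, the second one for $\varepsilon>0$:
\begin{align}
\E\Bigl[\sum_zp_z\varphi_z\Bigr]&\le\Lambda+\rho K,\label{eq:phi}\\
\E\Bigl[\sum_{z\in\cS'}X_z\Delta_z\Bigr]&\le\frac{1-\varepsilon}{\varepsilon}\E[T].\label{eq:deg}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:guards} and the symmetry of the labels,
\[
\Pr[z\in\cF,\,X_z=0\mid\Omega,X,\cR]\ge\varphi_z(1-X_z).
\]
By Lemma~\ref{le:free}, $\Pr[z\in\cF,\,X_z=0]=(1-p_z)\Pr[z\in\cF]$. Multiplying by $p_z$ and summing over $z$ gives $\E[\sum_zp_z\varphi_z(1-X_z)]\le\Lambda$. In addition, $\E[\sum_zp_z\varphi_zX_z]\le\rho K$. This proves Eq.~\eqref{eq:phi}.

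The sum in Eq.~\eqref{eq:deg} is the total, over the tests with open pools, of the number of positives in the pool. Given $(\Omega,X)$, a pool with $k\ge1$ positives is open with probability $(1-\varepsilon)^k$. Since $k\varepsilon(1-\varepsilon)^{k-1}$ is a binomial probability, $k(1-\varepsilon)^k\le(1-\varepsilon)/\varepsilon$. Summing over the tests gives Eq.~\eqref{eq:deg}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\varepsilon\in(0,1)$ and $K'=(1-\varepsilon)K$. The set $\cR$ is independent of $(\Omega,X)$, so Eq.~\eqref{eq:K} gives
\begin{equation}
\label{eq:Kp}
\E\Bigl[\sum_{z\in\cS'}X_z\Bigr]=\E\Bigl[\sum_{z\in\cS'}p_z\Bigr]=K'.
\end{equation}
Put $\gamma=(\Lambda+\rho K)/K'$ and $g_z=\varphi_z/\gamma$.

Condition on $(\Omega,\cR,X_\cR)$. The variables $X_z$, $z\notin\cR$, remain independent with parameters $p_z$. Each string $y$ of results at which the design stops determines a finite set $\cS'(y)$, disjoint from $\cR$, and numbers $g_z(y)\ge0$. With the convention $0^0=1$, define
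\[
\Pi_y=\prod_{z\in\cS'(y)}g_z(y)^{X_z}\,e^{-p_z(g_z(y)-1)}.
\]
For a fixed $y$, the factor corresponding to $z$ has conditional mean $(1+x)e^{-x}\le1$, where $x=p_z(g_z(y)-1)$. Hence $\Pi_y$ has conditional mean at most $1$. The strings $y$ form a prefix-free set, and so their lengths $|y|$ satisfy Kraft's inequality $\sum_y2^{-|y|}\le1$. Let $\Pi$ be the value of $\Pi_y$ for the string that actually occurs. Then
\begin{equation}
\label{eq:kraft}
\E[2^{-T}\Pi]\le\E\Bigl[\sum_y2^{-|y|}\Pi_y\Bigr]\le1.
\end{equation}

A positive individual is never cleared. Thus $\Pi>0$, and
\[
\log\Pi=\sum_{z\in\cS'}X_z\log\frac1\gamma-\sum_{z\in\cS'}X_z\log(1+\Delta_z)-\frac1\gamma\sum_{z\in\cS'}p_z\varphi_z+\sum_{z\in\cS'}p_z.
\]
All four sums are integrable, by Eqs.~\eqref{eq:phi}--\eqref{eq:Kp}. The first has mean $K'\log(1/\gamma)$. The last two terms together have a non-negative mean, by Eqs.~\eqref{eq:phi} and \eqref{eq:Kp} and the choice of $\gamma$. For the second sum, apply Jensen's inequality to the measure on outcomes and individuals that has weight $X_z$ on $z\in\cS'$. Its total mass is $K'$, and by Eq.~\eqref{eq:deg} the average of $\Delta_z$ with respect to it is at most $t/\varepsilon$. Hence
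\[
\E\Bigl[\sum_{z\in\cS'}X_z\log(1+\Delta_z)\Bigr]\le K'\log(1+t/\varepsilon).
\]

On the other hand, Eq.~\eqref{eq:kraft} and Jensen's inequality give $\E[\log\Pi]\le\E[T]\log2=tK\log2$. Therefore
\[
(1-\varepsilon)\log\frac1{\gamma(1+t/\varepsilon)}\le t\log2,
\]
which is equivalent to
\[
\frac\Lambda K+\rho\ge\frac{(1-\varepsilon)\,2^{-t/(1-\varepsilon)}}{1+t/\varepsilon}.
\]
Take $\varepsilon=1/(t+2)$. Then $1-\varepsilon\ge1/2$, $t/(1-\varepsilon)\le t+1$ and $1+t/\varepsilon=(1+t)^2$. Thus $\Lambda/K+\rho\ge2^{-t}/(4(1+t)^2)$, and Lemma~\ref{le:free} completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:once}}

Take $\varepsilon=0$. Since $\Delta_z\le1$, every enrolled individual that is not cleared has $\varphi_z\ge1/2$. Let $x_k$ be the sum of $p_z$ over the $k$-th pool, and let $K_1=\E[\sum_{k\le T}x_k]\le K$. The members of that pool have not been tested before. Given the past, the pool is thus positive with probability at least $1-e^{-x_k}\ge x_k/(1+x_k)$. Adding the individuals that are never tested, and using the Cauchy--Schwarz inequality,
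\[
2\E\Bigl[\sum_zp_z\varphi_z\Bigr]\ge K-K_1+\E\Bigl[\sum_{k\le T}\frac{x_k^2}{1+x_k}\Bigr]\ge K-K_1+\frac{K_1^2}{\E[T]+K_1}\ge\frac K{1+t}.
\]
The last step holds because the preceding expression is non-increasing in $K_1$. If $T=0$ almost surely, the fraction is read as $0$. The result follows from Eq.~\eqref{eq:phi} and Lemma~\ref{le:free}. \qed

\subsection{Proof of Theorem~\ref{th:conv}}

Let $a_i=\partial\zeta/\partial p_i$ at the given point, and let $X_{i,k}$ be the indicator of the $k$-th individual of population $i$. The variable $U$ is a stopping time for the filtration generated by $\Omega$ and the successive pairs, and $\cD$ is determined by $\Omega$ and the first $U$ pairs. Put
\[
S=\sum_{k=1}^U\sum_{i=1}^2a_i(X_{i,k}-p_i),\qquad Z=\hat\zeta-\zeta.
\]
Let $S^{(m)}$ be the same sum with $\min\{U,m\}$ in place of $U$. By Wald's second identity, $\E[S^2]=B\E[U]$ and $\E[(S-S^{(m)})^2]=B\E[(U-m)^+]$.

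The first step is to show that
\begin{equation}
\label{eq:cov}
\E[ZS]=B.
\end{equation}
Consider the probabilities $p_i+sa_ip_iq_i$ for small $s$. The corresponding parameter value $\zeta(s)$ has derivative $B$ at $s=0$. Let $R_s$ and $R_s^{(m)}$ be the likelihood ratios, with respect to $s=0$, of the first $U$ and the first $\min\{U,m\}$ pairs. All expectations below are taken at $s=0$. Unbiasedness gives
\begin{equation}
\label{eq:split}
\zeta(s)-\zeta(0)=\E[Z(R_s^{(m)}-1)]+\E[Z(R_s-R_s^{(m)})].
\end{equation}
For fixed $m$, $(R_s^{(m)}-1)/s\to S^{(m)}$ uniformly as $s\to0$. In particular, $R_s^{(m)}\le2$ for small $s$.

The ratio $x=R_s/R_s^{(m)}$ is the stopped value of a non-negative martingale with mean $1$, so $\E[x]\le1$. By Wald's identity, $-\E[\log x]=\kappa(s)\E[(U-m)^+]$, where $\kappa(s)=O(s^2)$ is the Kullback--Leibler divergence for one pair. The inequality $(\sqrt x-1)^2\le x-1-\log x$ then yields
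\[
\E\Bigl[\Bigl(\sqrt{R_s}-\sqrt{R_s^{(m)}}\Bigr)^2\Bigr]\le2\kappa(s)\E[(U-m)^+].
\]
Moreover, $\E[Z^2R_s]$ is bounded for small $s$ by hypothesis, and $\E[Z^2R_s^{(m)}]\le2\E[Z^2]$. By the Cauchy--Schwarz inequality, for small $s$ the last term in Eq.~\eqref{eq:split} is at most $c|s|\sqrt{\E[(U-m)^+]}$ in absolute value, with $c$ independent of $m$. Dividing Eq.~\eqref{eq:split} by $s$, and letting first $s\to0$ and then $m\to\infty$, proves Eq.~\eqref{eq:cov}.

Since $Z$ is a function of $\cD$, Eq.~\eqref{eq:cov} implies
\[
B^2\le\Var[\hat\zeta]\,\E\bigl[\E[S\mid\cD]^2\bigr]=\Var[\hat\zeta]\bigl(B\E[U]-\E[\Var[S\mid\cD]]\bigr).
\]
Hence $1-\eta\ge\E[\Var[S\mid\cD]]/(B\E[U])\ge0$. It only remains to consider the case in which the expression in parentheses in Eq.~\eqref{eq:conv} is positive, and then $\rho<1/2$. The variable $U$ is a function of $\cD$. Theorem~\ref{th:main}, with the coefficients divided by $\min_i|a_i|$, thus gives
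\[
1-\eta\ge\frac{(p_1+p_2)\min_ia_i^2}{B}\left(\frac{2^{-t}}{4(1+t)^2}-\rho\right).
\]
The first factor does not change if $a_1$ and $a_2$ are multiplied by a common constant. It may therefore be assumed that $|a_i|=1/v_i$, where $v_i=p_i$ for RR and LRR, and $v_i=p_iq_i$ for OR and LOR. In both cases $B\le(p_1+p_2)/(v_1v_2)$, so that factor is at least $\min_iv_i/\max_iv_i$. For $\rho<1/2$ this ratio is at least $\min\{\theta,1/\theta\}$. \qed

\subsection{Proof of Theorem~\ref{th:opt}}

Write $h=\log_2(1/\delta)\ge2$, and note that $(p_1+p_2)(1/p_1+1/p_2)=A\Gamma$.

\emph{Lower bound.} Consider an estimator in the class with $\E[T]<\infty$. Its variance is locally bounded because of the accuracy guarantee, and $\E[U]<\infty$ because $\eta>0$. Theorem~\ref{th:conv} therefore applies. From $\eta\le1$ it follows that $\E[U]\ge\tilde B/A$, and Eq.~\eqref{eq:Bt} then gives $K\ge(1-\rho)\Gamma$. Since $\rho\le\delta$, Eq.~\eqref{eq:conv} implies
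\[
\frac{2^{-t}}{4(1+t)^2}\le2\delta\max\{\theta,1/\theta\}.
\]
If $t\le h$, then $1+t\le2h$, and taking logarithms gives
\[
t\ge h-2\log_2h-|\log_2\theta|-5.
\]
This also holds trivially if $t>h$. The right-hand side is at most $h$, and $\rho h\le1$. Equation~\eqref{eq:optlow} follows from $\E[T]=tK$.

\emph{Upper bound.} For $b=\lceil h\rceil+1$, Theorems~\ref{th:mse} and \ref{th:eff} show that Algorithm~\ref{al:outer} belongs to the class. Since $r+\alpha\le1/A+3$, $3A+\rho\le3\delta/10$ and $\rho\le1/16$,
\[
(p_1+p_2)W\le\Gamma\,\frac{1+3A}{1-\rho}\le\Gamma(1+\delta/3).
\]
Also $b+7+9\cdot2^{-b}\le h+81/8$. As $\delta\le1/4$ and $\delta h\le1/2$, it holds that $(1+\delta/3)(h+81/8)\le h+12$. Equation~\eqref{eq:optup} now follows from Eq.~\eqref{eq:ET}. \qed

\subsection{Proof of Theorem~\ref{th:count}}

Put $\ell=\log_2\nu$. Since $\nu\le4d$, both $d$ and $d/\ell^2$ tend to infinity. The expression ``with high probability'' will mean with probability tending to $1$, uniformly over designs.

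\emph{Lower bounds.} Let $v=d-d^{2/3}$, and make the individuals positive independently with probability $p=v/n\le1/\nu$. Their number $Z$ is at most $d$ with high probability, by Chebyshev's inequality. Fix $\kappa\in(0,1)$ and let $t_0=(1-\kappa)v\ell$. It will be shown that, for any design that never uses more than $t_0$ tests, the probability that the output is within $\sigma$ of $Z$ tends to $0$.

Enrol all $n$ individuals, and use the construction in Section~\ref{sec:lemmas} with $\varepsilon=1/\ell$. Let $\cB$ be the set of individuals outside $\cR$ that are not cleared and have $\Delta_z\le\ell^4$. By Chebyshev's inequality, with high probability there are at least $v(1-2/\ell)$ positives outside $\cR$. By Eq.~\eqref{eq:deg}, the average number of them with $\Delta_z>\ell^4$ is at most $t_0\ell/\ell^4\le v/\ell^2$. By Markov's inequality, this number is at most $v/\ell$ with high probability. Hence, with high probability, $\cB$ contains at least $k=v(1-3/\ell)$ positives.

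Let $w=v\,\nu^{\kappa/2-1}$. Given $(\Omega,\cR,X_\cR)$, the set $\cB$ is one of at most $2^{t_0}$ fixed sets, all disjoint from $\cR$. By the Chernoff bound, a fixed set of size at most $w/p$ contains $k$ or more positives with probability at most $(ew/k)^k$. Moreover,
\[
\log_2\bigl(2^{t_0}(ew/k)^k\bigr)=-v\ell\,(\kappa/2-o(1))\to-\infty.
\]
A union bound thus shows that $p|\cB|>w$ with high probability. Let $\cB_0$ be the set of negative members of $\cB$. Since $pd\le v/\nu=o(w)$, with high probability $p|\cB_0|\ge w/2$.

Put $s=\ell^{-5}$. From $d/\nu\ge\sigma^2$ it follows that
\begin{equation}
\label{eq:sw}
\frac{sw}{\sigma^2}\ge\frac vd\,\frac{\nu^{\kappa/2}}{\ell^5}\to\infty.
\end{equation}
Condition on $(\Omega,X,\cR)$, assuming that $p|\cB_0|\ge w/2$. Call a label \emph{late} if it lies in the top fraction $s$ of the interval $(\varepsilon,1)$. A member of $\cB_0$ has a guard with a late label with probability at most $s\ell^4=1/\ell$. By Markov's inequality, with high probability at least half of the members of $\cB_0$ have no such guard. Each of them is free if its own label is late, by Eq.~\eqref{eq:guards}. The guards are positive, so the labels of the members of $\cB_0$ are independent of those of the guards. Also, $s|\cB_0|\to\infty$ by Eq.~\eqref{eq:sw}. Chebyshev's inequality then gives $|\cF|\ge s|\cB_0|/4$, and therefore $p|\cF|\ge sw/8$, with high probability.

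By Lemma~\ref{le:free}, given $\cH$ the output is fixed, and $Z$ is a known integer plus a binomial variable with parameters $|\cF|$ and $p$. By the Berry--Esseen theorem, no value of this variable has probability greater than $c/\sqrt{|\cF|p(1-p)}$, where $c$ is an absolute constant. At most $4\sigma$ integers are within $\sigma$ of the output. In view of Eq.~\eqref{eq:sw}, the probability of success tends to $0$, as claimed.

Now consider a design that meets the requirements of the theorem. Applying the claim to its truncation at $\lfloor t_0\rfloor$ tests shows that it succeeds with $T\le t_0$ with probability $o(1)$. It succeeds with $Z\le d$ with probability at least $1-\beta-o(1)$. Therefore
\[
\Pr[Z\le d,\ T>t_0]\ge1-\beta-o(1).
\]
This implies that $Q>t_0$ eventually, and that $\bar Q\ge(1-\beta-o(1))t_0$. Since $v\sim d$ and $\kappa$ is arbitrary, both lower bounds follow.

\emph{Upper bounds.} Suppose that the individuals are partitioned into $m\ge d$ cells. Divide the cells into $d$ groups of at most $\lceil m/d\rceil$ cells each. In each group, test the union of the remaining cells. While the result is positive, find a positive cell by bisection, remove it and repeat. This identifies all positive cells with at most
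\begin{equation}
\label{eq:cells}
d\,\bigl(2+\lceil\log_2\lceil m/d\rceil\rceil\bigr)
\end{equation}
tests. If $\nu=n/d$, take the individuals as cells. The count is then exact, and Eq.~\eqref{eq:cells} equals $(1+o(1))d\ell$.

Otherwise $\nu=d/\sigma^2$. Assign the individuals independently and uniformly to $m=\lceil16\ell d^2/\sigma^2\rceil$ cells. Again Eq.~\eqref{eq:cells} equals $(1+o(1))d\ell$. If there are $j\le d$ positives, the number $Y$ of positive cells has mean $f(j)=m(1-(1-1/m)^j)$. Reassigning one positive changes $Y$ by at most $1$, and does so with probability at most $2j/m$. The Efron--Stein inequality thus gives $\Var[Y]\le d^2/m$.

Eventually $m\ge2d$, so that $f(i+1)-f(i)=(1-1/m)^i\ge1/2$ for $i\le d$. Output the integer $\hat\jmath\in\{0,\ldots,d\}$ for which $f(\hat\jmath)$ is nearest to $Y$. Then $|\hat\jmath-j|\le4|Y-f(j)|$, and by Chebyshev's inequality the error exceeds $\sigma$ with probability at most $16d^2/(m\sigma^2)\le1/\ell$.

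Since $1/\ell<\beta$ eventually, this proves the upper bound on $Q$. For $\bar Q$, stop without testing with probability $\beta-1/\ell$, and otherwise apply the design just described. \qed

\end{document}
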